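# Convergence of the Kuhn-Tucker Algorithm Without Anti-Zigzagging: A Classification for Analytic Objectives with Positive Definite Hessian in Nine or More Variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which objective functions can be minimized by the Kuhn-Tucker algorithm (steepest feasible descent) with no anti-zigzagging device. The functions considered are real analytic, with positive definite Hessian, on an open convex set in $R^n$, $n\ge 9$. The algorithm converges on every polytope from every starting point if and only if the level surfaces are those of a quadratic polynomial, or their normal lines all pass through one curve in a sense made precise below. For every other such function there is a polytope on which the algorithm jams at a nonoptimal point from an open set of starting points. The two conditions are sufficient in all dimensions. The theory is applied to separable objectives and to changes of scale.

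## 1. Introduction

Feasible direction methods which use only the active constraints may take infinitely many steps of finite total length and stop short of a solution. This is called jamming, and the usual remedy is the $\varepsilon$ tolerance of Zoutendijk [1960]. Schultz [1971] used it to prove convergence of the Kuhn-Tucker algorithm of Rosen [1965]. The question considered here is for which objectives the remedy is needed.

Wolfe [1972] gave a convex function, with unbounded second derivatives, on which the unprotected method jams. On the other side, Langlois, Onwunta and Darbon [2026] proved that the method, which they call minimal selection descent, converges for convex quadratic programs. We show that the quadratic case is nearly the only one. Among analytic functions of nine or more variables with positive definite Hessian, just two families can dispense with tolerances on all polytopes.

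Section 2 describes the algorithm and the two families. Section 3 states the main theorems and proves sufficiency. The convex quadratic case of that proof recovers the result of Langlois, Onwunta and Darbon, who also examine the limiting direction of a tail of blocked steps. Expansions like ours are used to exclude accumulating switches in continuous time by Shen and Pang [2005].

Section 4 gives a condition on three derivatives at one point which forces jamming. Its rescaling argument is in the spirit of the theory of chattering controls (Zelikin and Borisov [1994]). Section 5 shows that every function outside the two families meets this condition, and section 6 gives applications.

## 2. The Minimization Problem and Notation

We wish to solve

(2.1) $\quad\min f(x),\qquad x\in X=\{x\mid a_i\cdot x\le b_i,\ i=1,\dots,m\},$

where $X$ is nonempty and compact and lies in an open convex set $\Omega\subset R^n$. We assume throughout:

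(2.2) $\quad f\in C^3(\Omega)$, and its Hessian is everywhere positive definite.

Analyticity will be stated when it is used. Let $\Omega^\circ$ be $\Omega$ with the zero of $\nabla f$, if there is one, removed. At a point of $\Omega^\circ$ we write $g$, $H$ and $T$ for the first three derivatives of $f$. Thus $T$ is a symmetric trilinear form, and $T[u,u]$ is the vector with $T[u,u]\cdot y=T[u,u,y]$. Orthogonal projection onto a subspace or cone $A$ is denoted by $\Pi_A$. We put
$$E=g^\perp,\qquad \nu=g/|g|,\qquad S=\Pi_EH|_E .$$
The $n-1$ eigenvalues of $S/|g|$ are the principal curvatures of the level surface.

**THE KUHN-TUCKER ALGORITHM WITHOUT TOLERANCES**

Let $x_0\in X$ be given.

Step 1. Choose $u_i\ge0$, for the constraints active at $x_k$, to minimize the length of $d_k=-\nabla f(x_k)-\sum u_ia_i$. If $d_k=0$, stop.

Step 2. Let $x_{k+1}=x_k+\lambda_kd_k$ minimize $f$ on the feasible part of the ray from $x_k$ along $d_k$. Return to step 1.

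The vector $d_k$ is the projection of $-\nabla f(x_k)$ onto the cone of feasible directions. Hence $\nabla f(x_k)\cdot d_k=-|d_k|^2$, and a constraint with $u_i>0$ stays active during the step. A constraint which is inactive at $x_k$ and active at $x_{k+1}$ is said to *block* the step.

(2.3) **Definition.** A run is *convergent* if it stops or if all its limit points solve 2.1. The function $f$ is *safe* if every run, on every polytope in $\Omega$, is convergent.

The two conditions on $f$ are the following.

(2.4) There is a quadratic polynomial $Q$ such that $\nabla Q(x)$ is a positive multiple of $\nabla f(x)$ at each $x\in\Omega^\circ$.

(2.5) There is a positive function $\mu$ on $\Omega^\circ$ such that $C(x)=x-\mu(x)\nabla f(x)$ is locally Lipschitz and subanalytic, and maps each closed ball in $\Omega^\circ$ onto a set of dimension at most one.

In 2.4, $Q$ may be indefinite. Condition 2.5 says that the negative gradient always points at a fixed curve. It holds for $\varphi(x_1)+x_2^2+\dots+x_n^2$ with $\varphi$ analytic, where $\mu=1/2$ and the curve is the first axis.

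We shall use the following known results.

(2.6) (Bierstone and Milman [1988], van den Dries and Miller [1996].)

(a) A continuous subanalytic map on $[0,1]$ either vanishes near $0$ or has the form $\tau^r(c+o(1))$ as $\tau\downarrow0$, with $c\ne0$ and $r\ge0$.

(b) In a small punctured ball about any of its points, a compact subanalytic set of dimension at most one has finitely many components. Each is an arc, parametrized subanalytically by distance from that point.

(c) The image of a closed ball under a continuous subanalytic map is subanalytic. It has dimension at most one if the derivative has rank at most one on a dense open set.

(2.7) (Maschke, Pick and Berwald; see Nomizu and Sasaki [1994].) Let a connected smooth hypersurface in $R^n$, $n\ge3$, have nonzero principal curvatures. Suppose that at each point, when the surface is written as a graph over its tangent plane, the cubic Taylor term is divisible by the quadratic one. Then the surface is part of a nonsingular quadric.

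## 3. Convergence Theorems

(3.1) **Theorem (Sufficiency).** In any dimension, a function satisfying 2.4 or 2.5 is safe.

(3.2) **Theorem (Necessity).** Let $n\ge9$, and let $f$ be analytic and satisfy neither 2.4 nor 2.5. Then on some simplex there is a run converging to a nonoptimal point. On some polytope this happens for all starting points in a nonempty open subset of $R^n$.

Theorem 3.2 is proved in section 5. For theorem 3.1 we first describe what a failure must look like.

(3.3) **Lemma.** In a run which is not convergent, $|d_k|$ is bounded away from zero, $\sum\lambda_k<\infty$, all but finitely many steps are blocked, and $x_k$ tends to a nonoptimal point.

Proof: Let $x^*$ solve 2.1. The numbers $f(x_k)-f(x^*)$ decrease to a positive limit, and
$$f(x_k)-f(x^*)\le-\nabla f(x_k)\cdot(x^*-x_k)\le d_k\cdot(x^*-x_k).$$
This bounds $|d_k|$ from below. Let $L$ be a Lipschitz constant for $\nabla f$ on $X$. Step $k$ lowers $f$ by at least $\frac12\min(\lambda_k,1/L)|d_k|^2$, so $\sum\lambda_k<\infty$ and $x_k$ converges. A step which is not blocked ends where the directional derivative vanishes, which requires $\lambda_k\ge1/L$. Q.E.D.

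Consider such a run, and move its limit to the origin. Let $V$ be a continuous positive multiple of $-\nabla f$ near $0$. After rescaling $d_k$ and $\lambda_k$ we may regard $d_k$ as the projection of $V(x_k)$. Lemma 3.3 remains true.

Let $J$ be the nonempty set of constraints which block infinitely often. After discarding finitely many steps, every other constraint is either always active or never active. Let $\Lambda$ be the subspace on which the always active constraints hold with equality. Let $N$ be the span of the vectors $\Pi_\Lambda a_j$, $j\in J$, and let $M$ be the orthogonal complement of $N$ in $\Lambda$. Since $d_k\in\Lambda$,

(3.4) $\quad d_k=\Pi_MV(x_k)+\Pi_{K_k}w_k,\qquad w_k=\Pi_NV(x_k),$

where $K_k=\{y\in N\mid a_j\cdot y\le0 \text{ for } j\in J \text{ active at } x_k\}$. Each step is blocked, so $w_k\ne0$.

(3.5) **Lemma.** The sequence $\hat w_k=w_k/|w_k|$ does not converge.

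Proof: Suppose $\hat w_k\to w$. The vectors $\delta_k=\Pi_{K_k}w$ take finitely many values, and $\Pi_{K_k}\hat w_k=\delta_k+o(1)$. Now $\hat w_k-\Pi_{K_k}\hat w_k$ is a nonnegative combination of projected normals which are still active at $x_{k+1}$. Hence $(w-\delta_k)\cdot\delta_{k+1}\le o(1)$. By finiteness the left side is nonpositive for large $k$. Since $w\cdot\delta_{k+1}=|\delta_{k+1}|^2$, this gives
$$|\delta_{k+1}-\delta_k|^2\le|\delta_k|^2-|\delta_{k+1}|^2 .$$
Thus $\delta_k$ is eventually a constant $\delta$.

For $j\in J$ we have $a_j\cdot\delta\le0$ because $j$ is active infinitely often, and $a_j\cdot\delta\ge0$ because it blocks infinitely often. So $\delta\in N$ is orthogonal to $N$, and $\delta=0$.

For each large $k$, then, $w$ is a nonnegative combination of projected normals active at $x_k$, and so $w\cdot x_k=0$. Fix one representation $w=\sum_J u_j\Pi_\Lambda a_j$ with $u\ge0$. As $a_j\cdot x_k\le0$ for all $j\in J$, a constraint with $u_j>0$ is active at every large $k$. It cannot block infinitely often, which is a contradiction. Q.E.D.

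Put $t_k=\sum_{l\ge k}\lambda_l$ and $W_k=\sup_{l\ge k}|w_l|$. It follows that the next statement is impossible:

(3.6) $\quad w_k=z_k+O(t_kW_k)$, where either $z_k=0$ for large $k$, or $z_k=\beta_k(c+o(1))$ with $c\ne0$ and $\beta_k$ positive and nonincreasing.

Indeed, taking suprema gives $W_k=0$ in the first case. In the second it gives $W_k=O(\beta_k)$, so that $\hat w_k\to c/|c|$.

**Proof of theorem 3.1:** We derive 3.6 from each of the two conditions, using $x_k=-\sum_{l\ge k}\lambda_ld_l$.

Under 2.4, take $V(x)=-\nabla Q(x)=b+Ax$. Define $h_0(k)=1$ and $h_r(k)=\sum_{l\ge k}\lambda_lh_{r-1}(l)$. Comparison with integrals gives $t_k^r/r!\le h_r(k)\le t_k^r$. For large $k$ the series
$$y_k=\sum_{r\ge1}(-1)^rh_r(k)(\Pi_MA)^{r-1}\Pi_Mb$$
converges and satisfies $y_k=-\sum_{l\ge k}\lambda_l\Pi_MV(y_l)$. By 3.4, the number $\Delta_k=\sup_{l\ge k}|x_l-y_l|$ obeys $\Delta_k\le t_k(\|A\|\Delta_k+W_k)$. Therefore $w_k=z_k+O(t_kW_k)$, where
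$$z_k=\Pi_NV(y_k)=\sum_{r\ge0}h_r(k)c_r$$
for fixed vectors $c_r$ of at most geometric growth. Either all $c_r$ vanish or the first nonzero term dominates. This is 3.6.

Under 2.5, take $V(x)=C(x)-x$. Since $|\Pi_Nx_k|\le t_kW_k$, we may use $z_k=\Pi_NC(x_k)$. Write $C_0=C(0)$. If $\Pi_NC_0\ne0$, then 3.6 holds with $\beta_k=1$.

Otherwise $d_k\to\bar d=\Pi_MC_0$, and $\bar d\ne0$ by lemma 3.3. Let $\pi$ be the projection onto $\bar d^\perp$, and put $\Gamma_k=\sup_{l\ge k}|C(x_l)-C_0|$. From 3.4 we get $|\pi d_k|\le2\Gamma_k+2|\pi x_k|$. Summing,
$$x_k=-\tau_k\bar d+O(t_k\Gamma_k),\qquad \tau_k/t_k\to1 .$$
So $C$ varies by $O(t_k\Gamma_k)$ on the segment joining $x_k$ to $-\tau_k\bar d$.

If $C(-\tau\bar d)=C_0$ for all small $\tau>0$, it follows that $\Gamma_k=0$ and $z_k=0$. If not, 2.6(a) gives $|C(-\tau\bar d)-C_0|\sim\kappa\tau^r$ with $\kappa,r>0$. Then $\Gamma_k=O(t_k^r)$, and $|C-C_0|\sim\kappa t_k^r$ uniformly on the $k$th segment.

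The segments for large $k$, together with a short piece of the open ray along $-\bar d$, form a connected set whose image avoids $C_0$. By 2.6(b) the points $C(x_k)$ lie on a single arc. Apply 2.6(a) to the projection of that arc onto $N$. We obtain $z_k=0$ or $z_k=t_k^{r'}(c+o(1))$ with $c\neq0$ and $r'>0$, which is again 3.6. Q.E.D.

## 4. A Condition for Jamming

Fix $\bar x\in\Omega^\circ$. Call a pair of unit vectors $(u,e)$ *admissible* if $u$ is not parallel to $g$, and $e$ is orthogonal to $g$, $u$ and $Hu$.

(4.1) **Theorem.** Let $n\ge9$. Suppose there are an admissible pair $(u,e)$ and a unit vector $w$ orthogonal to $g,u,e$ such that

(4.2) $\quad(g\cdot u)\,T[u,u,e]=-\tfrac32\,(e\cdot Hw)(w\cdot Hu)\ne0 .$

Then there is a simplex on which $\bar x$ is not optimal and some run converges to $\bar x$. After four constraints are added, every run from some nonempty open set of starting points converges to $\bar x$, which is still not optimal.

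Proof: Take $\bar x=0$. Choose orthonormal $e_2,e_3$ orthogonal to the seven vectors $g,u,w,e,Hu,Hw,T[u,u]$. In this section put
$$N=\mathrm{span}(e,e_2,e_3),\qquad\Lambda=\mathrm{span}(u,w)\oplus N,\qquad V=-\Pi_\Lambda\nabla f .$$

*(a) A model problem.* Let $\gamma=-g\cdot u$ and $\beta=(e\cdot Hw)(w\cdot Hu)$, so that $\gamma T[u,u,e]=3\beta/2$. Choose $\kappa>0$ and orthonormal coordinates on $N$ in which $\gamma\beta e/(4\kappa)=-(1,0,4)$. For $s>0$, write points of $\Lambda$ as

(4.3) $\quad x=s\gamma\,p\,u-s^2\gamma(w\cdot Hu)\,q\,w+s^3\kappa\,y,\qquad y\in N,$

and measure step lengths in units of $s$.

We have $V(0)=\gamma u$ and $\Pi_NHu=0$. Also $\Pi_NHw$ and $\Pi_NT[u,u]$ are multiples of $e$. By Taylor's theorem, as $s\to0$ the field $V$ in the coordinates 4.3 converges, with its first derivatives and uniformly on compact sets, to

(4.4) $\quad\dot p=1,\qquad\dot q=p,\qquad\dot y=-G\,(1,0,4),\qquad G=4q-3p^2 .$

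*(b) The simplex.* For a small $\theta>0$, to be fixed below, impose on the $N$ component the constraints
$$c_1=y_3\ge0,\qquad c_2=y_1-y_2-y_3\ge0,\qquad c_3=12y_2-\theta y_3\ge0 .$$
These are homogeneous, so they do not depend on $s$. Since $g\notin\Lambda$, there is an orthonormal basis $o_1,\dots,o_{n-5}$ of $\Lambda^\perp$ with all $o_j\cdot g>0$. Impose also $o_j\cdot x\ge0$. Three more constraints, inactive at $0$, complete these $n-2$ independent ones to a small simplex $X\subset\Omega$. The origin is not optimal, since $\gamma u$ is a feasible descent direction there.

At points of $X\cap\Lambda$ near $0$, the algorithm's direction lies in $\Lambda$. It is obtained from $V$ by projecting the $N$ component onto the cone given by the active $c_i$. This operation commutes with the scaling 4.3. The direction is close to $\gamma u$, so $f$ decreases along the whole of any short step, and the line search continues to the blocking constraint.

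*(c) A cycle of three steps.* Consider three steps of the model with lengths $\lambda_1,\lambda_2,\lambda_3>0$. Let $G_i$ be the value of $G$ at the beginning of step $i$, and suppose

(4.5) $\quad\lambda_1G_1=-4,\qquad\lambda_2G_2=3,\qquad\lambda_3G_3=9 .$

Starting from $y=(4+\theta,4+\theta,0)$, the steps are as follows.

| step | active at start | positive multiplier | change in $y$ | new $y$ | blocked by |
|---|---|---|---|---|---|
| 1 | $c_1,c_2$ | $c_2$ | $4(2,-1,3)$ | $(12+\theta,\theta,12)$ | $c_3$ |
| 2 | $c_2,c_3$ | none | $-3(1,0,4)$ | $(9+\theta,\theta,0)$ | $c_1$ |
| 3 | $c_1$ | $c_1$ | $-9(1,0,0)$ | $(\theta,\theta,0)$ | $c_2$ |

Here $(2,-1,3)=(1,0,4)+(1,-1,-1)$ is the projection of $(1,0,4)$ onto $c_2=0$. In each step, every active constraint without a positive multiplier increases strictly.

We now solve 4.5 backward from given final values of $(p,q)$. If a step of length $\lambda$ ends with values $p'$ and $G'$, it begins with $p=p'-\lambda$ and $G=G'+2p'\lambda+\lambda^2$. For the final values $(0,0)$, put $\rho=\lambda_2-\lambda_3$ and $t=\lambda_2+\lambda_3$. Then 4.5 reads
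$$\lambda_3^3=9,\qquad(\lambda_3+\rho)\rho^2=3,\qquad\lambda_1(\rho^2-2t\lambda_1+\lambda_1^2)=-4 .$$
The first equation gives $\lambda_3>2$. The second has a simple root $\rho\in(0,1)$, and so $t>4$. On $[3t/2,2t]$ the left side of the third has positive derivative and rises from below $-4$ to a positive value.

Thus there is a positive solution whose Jacobian is triangular and nonsingular. It extends smoothly, remaining positive and nonsingular, to all final values in a closed disc $U$ about $(0,0)$. The corresponding initial values $(p_0,q_0)$ are bounded. Neither they nor $U$ depend on $\theta$. We may therefore fix $\theta<3/8$ so small that

(4.6) $\quad(\sigma p,\sigma^2q)\in U$ whenever $0<\sigma\le(\theta/3)^{1/3}$ and $(p,q)$ is within distance $1$ of these initial values.

*(d) Return to the true field.* Start from $(p_0,q_0)$ and $y=(b,b,0)$. Take three steps with the rescaled field $V$, projected onto $c_2=0$ in step 1, unprojected in step 2, and projected onto $c_1=0$ in step 3. Require that

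- $c_3$, $c_1$, $c_2$ vanish after steps 1, 2, 3 respectively;
- the final $y_2$ equal $\theta$;
- the final $(p,q)$ equal a given point of $U$.

These are six equations in $p_0,q_0,b,\lambda_1,\lambda_2,\lambda_3$. They imply that the final $y$ is $(\theta,\theta,0)$.

For the model, the first four equations are a nonsingular linear system in $b$ and the products $\lambda_iG_i$. Its solution is $b=4+\theta$ together with 4.5. By part (c), the Jacobian of all six equations is nonsingular. The implicit function theorem, applied uniformly over $U$, gives an $s_0>0$ such that for $s\le s_0$ there is a solution close to that of the model, continuous in $s$ and the final point. The signs of the multipliers, rates and inactive slacks in the table are strict. So for small $s_0$ these three steps are the ones the algorithm takes.

Let $\Sigma_s$ be the set of points 4.3 with $(p,q)\in U$ and $y=(\theta,\theta,0)$. We may assume $3\le b\le6$. By 4.6 the starting point just found lies in $\Sigma_{s'}$, where $s'=s(b/\theta)^{1/3}$. With $R=(6/\theta)^{1/3}$ we have proved:

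(4.7) For $s\le s_0$, each point of $\Sigma_s$ is reached in three iterations from a point of some $\Sigma_{s'}$, $2s\le s'\le Rs$. This predecessor and $s'$ depend continuously on the given point and $s$.

Start with a very small $s$ and take predecessors until the scale enters $[s_0,Rs_0]$. This produces runs with arbitrarily many cycles. After $i$ cycles the scale lies in $[R^{-i}s_0,\,2^{-i}Rs_0]$. By compactness, continuity and a diagonal argument there is a run with infinitely many cycles. It converges to $0$.

*(e) An open set of starting points.* Let $z$ be an iterate of this run at which a third step begins. Let $z_1,z_2,\dots$ be the later iterates, and put $v=V(z)$. Then $c_1(z)=0$, $c_1(v)<0$, and $\gamma u\cdot x$ increases along the run. Define $r\in\Lambda$ by $r\cdot x=c_1(x)+\omega\gamma u\cdot x$, with $\omega>0$ chosen so that $r\cdot v=0$. It follows that $\inf_k r\cdot(z_k-z)>0$.

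For small $\varepsilon>0$ put $r'=r-\varepsilon v$. Write $v=v'-\eta r'$ with $v'\perp r'$. Then $\eta>0$ and $c_1(v')<0$. Let $r_1,\dots,r_4$ be the vertices of a small regular tetrahedron centered at $r'$, with each $r_j-r'$ in $\Lambda\cap\{v',r'\}^\perp$. Add the constraints $r_j\cdot(x-z)\ge0$. They hold strictly at all $z_k$ and at $0$. Hence the run from $z$ is unchanged and $0$ is still not optimal.

The $n-1$ constraints with inward normals $r_j$ and $o_j$ define an edge $z-\tau v'$, $\tau\ge0$ small. For every subset of them, the least squares multipliers of $\nabla f(z)$ are all positive. For the $o_j$ this follows from orthogonality, and for the $r_j$ from symmetry and $\eta>0$. The same then holds near $z$.

Consequently, near $z$ and while $c_1>0$, each of these constraints stays active once it is reached. Each of the others has its slack decreasing at a rate bounded away from zero, since adjoining it would give it a positive multiplier. Fix a small $\tau>0$. From every feasible point close enough to $z-\tau v'$, the algorithm reaches the edge in at most $n-1$ steps and then steps to $z$. These starting points include an open set. Q.E.D.

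Remark: The proof uses the line search only through the fact that a sufficiently short step to the boundary is taken in full. It applies to any step size rule with this property.

## 5. Necessity of the Conditions

Throughout this section $n\ge9$. The first lemma reduces 4.2 to a change of sign.

(5.1) **Lemma.** At a fixed point, let $(u(\tau),e(\tau))$ be a continuous family of admissible pairs. Suppose $\ell(\tau)=(g\cdot u)T[u,u,e]$ vanishes at $\tau_0$ and takes both signs arbitrarily near $\tau_0$. Suppose also that at $\tau_0$ neither $Hu$ nor $He$ lies in $\mathrm{span}(g,u,e)$. Then 4.2 can be satisfied.

Proof: At $\tau_0$ some unit $w$ orthogonal to $g,u,e$ gives $(He\cdot w)(Hu\cdot w)=\beta_0\ne0$. For nearby $\tau$, the sphere of such $w$ is connected and contains a vector orthogonal to $Hu$. So the product takes every value between $0$ and $\beta_0/2$. Choose $\tau$ so that $-\frac23\ell(\tau)$ is a nonzero number in this interval. Q.E.D.

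Call a point of $\Omega^\circ$ *special* if $S$ has an eigenvalue of multiplicity at least $n-2$. The special points form a closed subset of $\Omega^\circ$.

(5.2) **Lemma.** If a point is not special and the cubic $F(y)=T[y,y,y]$ is not identically zero on $E$, then 4.2 can be satisfied there.

Proof: Use coordinates on $E$ in which $S=\mathrm{diag}(\alpha_i)$. Suppose $y$, $Sy$ and $\nabla F(y)$ were dependent for all $y\in E$. Then for distinct $i,j,k$,
$$(\alpha_k-\alpha_j)y_jy_k\,\partial_iF+(\alpha_i-\alpha_k)y_iy_k\,\partial_jF+(\alpha_j-\alpha_i)y_iy_j\,\partial_kF=0 .$$
The point is not special, so for each $i$ we can choose $j,k$ with $\alpha_j\ne\alpha_k$. Hence $y_i$ divides $\partial_iF$. No monomial of $F$ then contains a variable to exactly the first power, so $F=\sum\phi_iy_i^3$. Substituting this in the identity gives $\phi_i=0$ for all $i$, contrary to hypothesis.

The three vectors are therefore independent for a dense open set of $y$. Choose a unit $u_0$ in this set which is not orthogonal to any eigenspace of $S$. Let $Y=E\cap\{u_0,Su_0\}^\perp$, a subspace of dimension $n-3$. If $Y$ lay in an eigenspace, that eigenspace would be larger than $Y$, since it is not orthogonal to $u_0$. The point would then be special. So we can choose a unit $e_0\in Y$ which is not an eigenvector of $S$ and has $T[u_0,u_0,e_0]\ne0$.

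Let $u(\tau)$ be the unit vector along $u_0+\tau\nu$. Let $e(\tau)$ be the normalized projection of $e_0$ onto $\{g,u,Hu\}^\perp$. This is continuous near $\tau=0$, where $g,u,Hu$ are independent. Since $g\cdot u$ changes sign at $0$, so does $\ell$. Neither $u_0$ nor $e_0$ is an eigenvector of $S$, and $e_0\cdot Su_0=0$. Hence neither $Hu_0$ nor $He_0$ lies in $\mathrm{span}(g,u_0,e_0)$, and lemma 5.1 applies. Q.E.D.

Write the level surface through $x$ as $x+y+\psi(y)\nu$, $y\in E$. Expanding $f$ shows that the quadratic and cubic terms of $\psi$ are

(5.3) $\quad\displaystyle\psi_2=-\frac{y\cdot Sy}{2|g|},\qquad\psi_3=\frac{(y\cdot Sy)(y\cdot H\nu)}{2|g|^2}-\frac{T[y,y,y]}{6|g|}.$

(5.4) **Lemma.** If $f$ is analytic and $T$ vanishes on $E$ at every point of a nonempty open subset of $\Omega^\circ$, then 2.4 holds.

Proof: Work in a small neighborhood in which the level surfaces $f=c$ are connected. By 5.3 and 2.7 each lies in a nonsingular quadric $Q_c=0$. Near the surface write $f-c=\chi Q_c$, with $\chi$ smooth and nonzero. For tangent $y$,
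$$0=T[y,y,y]=3(\partial_y\chi)\,(y\cdot Hy)/\chi .$$
So $\chi$ is constant on the surface, and we may normalize $Q_c$ so that $\nabla Q_c=\nabla f$ there.

The quadric is irreducible, so any quadratic polynomial vanishing on the surface is a multiple of $Q_c$. The coefficients of $Q_c$ are thus the unique solution of the linear equations $Q_c=0$, $\nabla Q_c=\nabla f$ at finitely many points of the surface. These points may be taken to vary smoothly with $c$, and so $Q_c$ is smooth in $c$.

Differentiating $Q_{f(x)}(x)=0$ gives $\partial_cQ_c+1=0$ on the surface $f=c$. Hence $\partial_cQ_c+1=\omega(c)Q_c$ as polynomials, and $\partial_c\nabla Q_c=\omega(c)\nabla Q_c$. All the $\nabla Q_c$ are therefore positive multiples of one gradient $\nabla Q$. This proves 2.4 locally.

By analyticity $\nabla Q$ and $\nabla f$ are dependent throughout $\Omega$. If $\nabla Q$ vanished at some $x\in\Omega^\circ$, the range of the Hessian of $Q$ would be parallel to $\nabla f(x)$. But that Hessian has rank at least $n-1$. So the factor of proportionality never vanishes on the connected set $\Omega^\circ$, and it is positive there. Q.E.D.

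(5.5) **Lemma.** Let $f$ be analytic. If every point of $\Omega^\circ$ is special and 4.2 can be satisfied nowhere, then 2.5 holds.

Proof: The multiple eigenvalue $\alpha(x)$ of $S$ is its second smallest. It is positive, locally Lipschitz and subanalytic. Put $k=\alpha/|g|$ and
$$C(x)=x-g/\alpha=x-\nu/k .$$
On a dense open set the eigenspace $D\subset E$ of $\alpha$ has locally constant dimension, and $\alpha$ and $D$ are smooth. By 2.6(c) it is enough to show that the derivative $C'$ has rank at most one on this set.

We begin with the classical argument for a multiple principal curvature (see Cecil and Ryan [2015]). In graph coordinates the curvature matrix of the level surface is $-\psi''(y)+O(|y|^2)$. Differentiating its eigenvalue equation gives
$$-\psi'''(0)[y,a,b]=(\partial_yk)\,a\cdot b,\qquad y\in E,\quad a,b\in D .$$
Take $y\in D$ and a unit $a=b\in D$ orthogonal to $y$. Interchanging $y$ and $a$ shows that $\partial_yk=0$. Consequently $\psi_3$ vanishes on $D$, and so does $C'$. If $D=E$ we are finished.

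Otherwise $E=D\oplus\mathrm{span}(v)$, where $|v|=1$, $Sv=(\alpha+\sigma)v$ and $\sigma\ne0$. Since $\psi_3=0$ on $D$, formula 5.3 gives

(5.6) $\quad T[a,a,b]=\alpha\,(b\cdot H\nu)/|g|\qquad$ for orthonormal $a,b\in D$.

We claim $\Pi_DH\nu=0$. Suppose instead that $\Pi_DH\nu=\zeta z$ with $|z|=1$ and $\zeta>0$. Choose $u_0,z'\in D$ so that $u_0,z,z'$ are orthonormal. For $0\le\tau\le\pi$ and small $\varepsilon>0$ put
$$\begin{aligned}
\xi&=\sigma\cos\tau+(v\cdot H\nu)\sin\tau, & u&=u_0+\varepsilon(v\cos\tau+\nu\sin\tau),\\
\eta&=\zeta\sin\tau, & e&=z'+\xi z-\eta\,(v-\varepsilon u_0\cos\tau).
\end{aligned}$$
Modulo multiples of $g$,
$$Hu\equiv\alpha u+\varepsilon(\xi v+\eta z),\qquad He\equiv\alpha e-\sigma\eta v .$$
So $e$ is orthogonal to $g,u,Hu$, and the normalized pair is admissible.

By 5.6, the values of $T[u,u,e]$ at $\tau=0$ and $\tau=\pi$ tend to $\pm\sigma\alpha\zeta/|g|$ as $\varepsilon\to0$. For a small fixed $\varepsilon$, this trigonometric polynomial in $\tau$ therefore changes sign at some $\tau_0\in(0,\pi)$. At that value $g\cdot u>0$ and $\eta>0$. Inspection of the $z'$ and $u_0$ components shows that $\mathrm{span}(g,u,e)$ contains no nonzero combination of $v$ and $z$. Hence it contains neither $Hu$ nor $He$. Lemma 5.1 now gives 4.2, contrary to hypothesis, and the claim is proved.

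By the claim, $Ha=\alpha a$ for $a\in D$. The range of $C'$ is then orthogonal to $D$, so it lies in $\mathrm{span}(g,v)$. Suppose $C'$ had rank two at some point, and hence nearby. Locally the image of $C$ would be a two dimensional surface whose tangent plane at $C(x)$ contains $x=C(x)+g/\alpha$. Each fiber of $C$ would then lie in a plane. But the fibers have dimension $n-2>2$. So the rank is at most one. Q.E.D.

**Proof of theorem 3.2:** Suppose 4.2 can be satisfied nowhere. If some point is not special, lemma 5.2 shows that $T$ vanishes on $E$ throughout a neighborhood, and lemma 5.4 gives 2.4. If every point is special, lemma 5.5 gives 2.5. Both are excluded by hypothesis. So 4.2 holds somewhere, and theorem 4.1 applies. Q.E.D.

## 6. Applications

The first two results need only the standing assumption 2.2, and not analyticity.

(6.1) **Corollary.** Let $n\ge9$. Suppose that at one point of $\Omega^\circ$ the Hessian has no eigenvalue of multiplicity $n-3$ or more, and $T[y,y,y]$ is not divisible by $g\cdot y$. Then the conclusions of theorem 3.2 hold.

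Proof: At a special point, the vectors of the multiple eigenspace of $S$ which are orthogonal to $Hg$ are eigenvectors of $H$. They form a space of dimension at least $n-3$. So the given point is not special, and lemma 5.2 and theorem 4.1 apply. Q.E.D.

(6.2) **Corollary.** Let $\varphi\in C^3$ on an open interval, with $\varphi''>0$, and let $n\ge9$. Then $\sum_{i=1}^n\varphi(x_i)$ is safe if and only if $\varphi$ is quadratic.

Proof: A quadratic satisfies 2.4. Otherwise choose distinct $x_i$ in an interval on which $\varphi'''\ne0$. Then $g\ne0$ and the Hessian has distinct eigenvalues. The cubic $\sum\varphi'''(x_i)y_i^3$ has no nonzero complex critical point. A product of a linear and a quadratic form in three or more variables does have one. So the cubic has no linear factor, and corollary 6.1 applies. Q.E.D.

Thus in nine or more variables the entropy $\sum x_i\log x_i$, the barrier $-\sum\log x_i$ and the function $\sum e^{x_i}$ all jam on suitable polytopes. The last result shows that condition 2.5 is tied to the Euclidean scaling of the variables.

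(6.3) **Corollary.** Let $f$ be analytic and $n\ge9$. If 2.4 holds, then $f(Ax)$ is safe for every nonsingular matrix $A$. If 2.4 fails, then for almost every $A$ the function $f(Ax)$ is not safe.

Proof: Condition 2.4 is preserved by linear substitutions. If it fails, lemma 5.4 gives a point at which $T$ does not vanish on $E$, and this property is preserved as well. At the corresponding point for $f(Ax)$, the eigenvalues of $S$ are those of the form $H$ on $E$ relative to the form $|A^{-1}y|^2$. They are distinct for all $A$ outside a proper algebraic set. Lemma 5.2 and theorem 4.1 then apply. Q.E.D.

Remarks: (1) The number nine comes from the choice of $e_2,e_3$ in theorem 4.1. We do not claim that it is the least possible, and we give no classification for $n\le8$.

(2) The polytopes of section 4 are built to suit the objective. The theorems decide for which objectives tolerances are needed to guarantee convergence. They do not estimate how often jamming occurs on a polytope given in advance.
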